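\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\title{Comparing bridge numbers of virtual knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far apart the two bridge numbers of a virtual knot can be in terms of its crossing number $c$. The first bridge number $b_1$ counts overbridges, and the second bridge number $b_2$ counts local maxima. We find all triples $(b_1,b_2,c)$ that occur. In particular, the largest value of $b_2-b_1$ is $\lfloor c/2\rfloor$ for every $c\geq 2$. We then prove that $b_2-b_1$ grows linearly in $c$ for almost all virtual knots. Both results rest on an exact formula for $b_2$, which applies to any diagram whose shadow is a minimal flat diagram.
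\end{abstract}

\section{Introduction}
A knot in 3-space can be recorded by listing the crossings that one meets on a trip around a diagram. When arbitrary lists are allowed, one arrives at Kauffman's virtual knots \cite{Kau}. Classical invariants often extend to this setting, but definitions that agree for classical knots may stop agreeing. This happens for the \textit{bridge number}. Minimizing the number of overbridges gives the \textit{first bridge number} $b_1$, and minimizing the number of local maxima gives the \textit{second bridge number} $b_2$. Nakanishi and Satoh showed that these are different invariants \cite{NS}.

Pongtanapaisan, Vo and Nguyen used biquandle colorings to prove that $b_2-b_1$ is unbounded for each fixed value of $b_1$ \cite[Theorem 3.1]{PVN}. Khandhawit, Pongtanapaisan and Wang then realized every pair $m\leq n$ as $(b_1,b_2)$ \cite{KPW}, and related gaps for virtual spatial graphs appear in \cite{CP}. The knots in \cite{KPW,PVN} are specially chosen connected sums, in which the gap is produced by repeating a summand with four crossings. This leaves two questions. How large can the gap be for a given crossing number, and is a large gap rare or common?

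We answer the first question completely. For positive integers $m,n,c$, we show that a virtual knot with $b_1=m$, $b_2=n$ and crossing number $c$ exists if and only if $(m,n,c)=(2,2,3)$ or
\[
m\leq n,\qquad n\geq 2,\qquad c\geq\max\{2m,\,2n-2\}.
\]
This contains the gap theorems of \cite{KPW,PVN}, and it gives the least number of crossings needed for each pair. For the second question, we show that a large gap is the rule. There is a constant $\varepsilon>0$ such that, among virtual knots with crossing number $c$, the proportion satisfying $b_2-b_1\geq \varepsilon c$ tends to $1$.

Our lower bounds for $b_2$ do not use biquandles. We express $b_2$ through a coloring game on short arcs, modeled on the Wirtinger number of \cite{BKVV,Pon}. The key observation is that the number of seeds needed in this game is unchanged by the third Reidemeister move. Since flat knots can be simplified without ever adding crossings \cite{Cahn,HS}, it follows that a single diagram with minimal shadow determines $b_2$.

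\subsection*{Plan of the paper}
Section \ref{sec:prelim} fixes notation and states the results that we quote. Section \ref{sec:shadows} proves the formula for $b_2$ (Theorem \ref{thm:exact}). Section \ref{sec:triples} finds all triples $(b_1,b_2,c)$ (Theorem \ref{thm:triples}), and Section \ref{sec:random} treats almost all virtual knots (Theorem \ref{thm:generic}). Section \ref{sec:conclusions} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Gauss codes and their shadows}
Knots are oriented, and \textit{crossing} means classical crossing. The \textit{Gauss code} of a diagram is a cyclic word in which each crossing $x$ has an over \textit{entry} $x$ and an under entry $-x$, together with the signs of the crossings. Diagrams with the same code represent the same virtual knot. The \textit{pairing} of a code remembers only which entries belong to the same crossing. A \textit{short arc} runs from an entry to the next one, and a \textit{strand} runs from an under entry to the next under entry. The \textit{crossing number} $c(K)$ is the least number of crossings in a diagram of $K$.

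Forgetting which branch is on top at each crossing gives a flat diagram, the \textit{shadow}. In its code we write the entries of $x$ as $x^+$ and $x^-$, where the tangent vectors at $x^+$ and $x^-$, in this order, form a positive basis. Thus the over entry is $x^+$ exactly when the crossing is positive. A \textit{flat knot} is a class of flat diagrams under the flat Reidemeister moves, and all shadows of a virtual knot represent the same flat knot. A flat diagram is \textit{minimal} if it has the fewest crossings in its class.

\begin{definition}
Let $j\in\{1,2,3\}$. A \textit{$j$-gon}, or \textit{polygon}, is a cycle of $j$ short arcs through $j$ distinct crossings such that each entry of these crossings is an endpoint of exactly one of the arcs. The arcs are its \textit{sides}. A polygon is a \textit{face} if, on going around it, one turns the same way at every corner. A flat diagram is \textit{rigid} if none of its polygons is a face.
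\end{definition}

Turns can be read from the code. Give a side the direction $+1$ or $-1$ according to whether we travel with or against the knot. If we arrive at $x^\alpha$ with direction $d$ and leave from $x^{-\alpha}$ with direction $d'$, then
\begin{equation}\label{eq:turn}
\text{the turn is to the left if and only if } dd'\alpha=+1.
\end{equation}
For instance, a $2$-gon is a face exactly when the two entries of a side have opposite exponents.

A decreasing first or second move deletes the crossings of a face with one or two sides. A third move interchanges the two entries on each side of a face with three sides. We call these three kinds of moves \textit{monotone}. The next result was stated by Kadokami \cite{Kad} and proved by Cahn \cite{Cahn} using work of Hass and Scott \cite{HS}. See also \cite{Fre}, and \cite[Theorem 3.1]{Chen} for this formulation.

\begin{theorem}\label{thm:mono}
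Every flat knot diagram can be taken to a minimal diagram by monotone moves. Any two minimal diagrams of a flat knot are related by third moves.
\end{theorem}

In particular, a rigid diagram is the only minimal diagram of its flat knot.

\subsection{The bridge numbers: overbridges and maxima}
An \textit{overbridge} is a strand that contains an over entry.

\begin{definition}
The number $b_1(K)$ is the least number of overbridges in a diagram of $K$, with the convention that $b_1=1$ for the unknot. The number $b_2(K)$ is the least number of local maxima of the height function on a diagram of $K$ in general position.
\end{definition}

Color some strands of a diagram $D$ and call them \textit{seeds}. If the overstrand and one understrand at a crossing are colored, a \textit{coloring move} colors the other understrand. Let $\omega_1(D)$ be the least number of seeds from which all strands can be colored. If $D$ represents $K$ and $X$ is a finite quandle, then
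\begin{equation}\label{eq:b1}
b_1(K)\leq\omega_1(D)\qquad\text{and}\qquad col_X(K)\leq |X|^{b_1(K)},
\end{equation}
where $col_X$ is the number of colorings by $X$. The first inequality is a theorem of Pongtanapaisan \cite{Pon}. The second is standard, and holds because the colors of the overbridges determine all the others.

\section{Estimation from shadows: exact values of $b_2$}\label{sec:shadows}
The following game keeps track of how biquandle labels spread in \cite[Proposition 3.1]{PVN}, but it forgets the labels.

\begin{definition}
Color some short arcs of $D$ and call them \textit{seeds}. A crossing may be \textit{activated} when each of its two entries is an endpoint of a colored short arc. Activating it colors all short arcs at that crossing. Let $\omega_2(D)$ be the least number of seeds from which all crossings can be activated in some order. If $D$ has no crossings, put $\omega_2(D)=1$.
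\end{definition}

The number $\omega_2$ depends only on the pairing, so it is also defined for flat diagrams.

\begin{example}
In the code $\{1,2,-1,-2,3,4,-3,-4\}$, the seeds $(-4,1)$, $(2,-1)$ and $(4,-3)$ activate the crossings $1,2,3,4$ in this order. On the other hand, the single strand containing $1$ and $2$ colors all other strands.
\end{example}

\begin{proposition}\label{prop:height}
The least number of local maxima among diagrams with the same Gauss code as $D$ is $\omega_2(D)$. Consequently, $b_2(K)$ is the minimum of $\omega_2$ over the diagrams of $K$.
\end{proposition}

\begin{proof}
We may assume that there is a crossing. Given a diagram, use the short arcs containing maxima as seeds. If we follow the knot upward from an entry, we reach a maximum or a higher crossing. Hence the crossings can be activated from top to bottom.

Conversely, take $\omega_2(D)$ seeds and an activation order $x_1,\dots,x_c$. At each entry, select the end of a short arc that is colored before that crossing is activated. We build a function $h$ on the parametrizing circle. At each entry of $x_i$, let $h$ have the value $-i$ and be strictly monotone, increasing toward the selected end. We can extend $h$ over any short arc with at most one local maximum.

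A short arc that is not a seed can be selected only at an endpoint strictly lower than its other endpoint. If it is selected there, extend $h$ monotonically. If neither end is selected, extend $h$ with one minimum and no maximum. Thus $h$ has at most $\omega_2(D)$ maxima.

Now draw a small crossing at height $-i$ for each $x_i$, with its branches directed up or down as $h$ prescribes. By choosing which branch has positive slope, we obtain the required sign. Join these crossings by generic arcs on which the height is $h$, and make all new double points virtual. The resulting diagram has the given code.
\end{proof}

\begin{proposition}\label{prop:delete}
If the code of $D'$ is obtained from that of $D$ by deleting one crossing, then $\omega_2(D')\leq\omega_2(D)\leq\omega_2(D')+4$.
\end{proposition}

\begin{proof}
Making a crossing virtual does not change the number of maxima, so the first inequality follows from Proposition \ref{prop:height}. For the second, use as seeds all short arcs at the deleted crossing, together with those seeds of $D'$ that are also short arcs of $D$. Activate the deleted crossing and then follow the order used for $D'$.
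\end{proof}

\begin{proposition}\label{prop:third}
If two flat diagrams $D$ and $D'$ differ by a third move, then $\omega_2(D)=\omega_2(D')$.
\end{proposition}

\begin{proof}
Call a short arc \textit{outer} if it is not a side of the triangle. The outer arcs of $D$ and $D'$ correspond to each other. They have six ends at the triangle. Label these $e_1,\dots,e_6$ cyclically, so that the $i$th side joins $e_i$ to $e_{i+3}$ and the three crossings carry the pairs
\[
\{e_1,e_2\},\ \{e_3,e_4\},\ \{e_5,e_6\}\ \text{ in } D,\qquad
\{e_4,e_5\},\ \{e_6,e_1\},\ \{e_2,e_3\}\ \text{ in } D'.
\]

In either diagram, three consecutive colored ends allow us to activate the whole triangle. By symmetry it is enough to check this for $e_1,e_2,e_3$ in $D$. The crossing $\{e_1,e_2\}$ is activated and colors the first two sides. Then $e_3$ and the first side activate $\{e_3,e_4\}$, which colors the third side. The last crossing now has two colored sides.

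Take an optimal set of seeds for $D$ and an activation order. Suppose that a side $s$ is a seed, and let $x$ be the earlier of its two crossings. Replace $s$ by the outer arc at the entry of $x$ where $s$ ends. The same order still works, since no crossing before $x$ meets $s$, and activating $x$ colors $s$. We may therefore assume that all seeds are outer.

Say that the first crossing of the triangle to be activated is $\{e_1,e_2\}$. No side is colored before this step. So $e_1$ and $e_2$ are already colored, and the step colors no new outer arc. When the turn of the second crossing of the triangle comes, the third side is still uncolored, so $e_3$ or $e_6$ must be colored. At that moment three consecutive ends are colored.

In $D'$, use the same seeds and the same order for the crossings outside the triangle, and activate the whole triangle at that moment. Every outer arc is colored at least as early as it was in $D$. Hence $\omega_2(D')\leq\omega_2(D)$, and the reverse inequality follows by symmetry.
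\end{proof}

\begin{theorem}\label{thm:exact}
Let $D$ be a diagram of a virtual knot $K$, and let $M$ be any minimal diagram of the flat knot represented by its shadow. Then
\[
\omega_2(M)\leq b_2(K)\leq\omega_2(D).
\]
If the shadow of $D$ is minimal, for example if it is rigid, then $b_2(K)=\omega_2(D)$ and $D$ has exactly $c(K)$ crossings.
\end{theorem}

\begin{proof}
Let $E$ be any diagram of $K$. By Theorem \ref{thm:mono}, monotone moves take the shadow of $E$ to $M$. These moves do not increase the number of crossings. By Propositions \ref{prop:delete} and \ref{prop:third}, they do not increase $\omega_2$ either. Now apply Proposition \ref{prop:height}.
\end{proof}

\section{Counting crossings: the largest difference between $b_1$ and $b_2$}\label{sec:triples}
We begin with the restrictions. Suppose that some short arcs activate all crossings of $D$, and use the strands containing them as seeds for coloring moves. At each activation, the overstrand and one understrand are colored. By induction, every colored short arc lies on a colored strand, so
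\begin{equation}\label{eq:compare}
\omega_1(D)\leq\text{the number of strands containing these short arcs}.
\end{equation}
This recovers the known inequality $b_1\leq b_2$.

Given a base point inside a short arc, call an entry \textit{new} if its crossing has not been met before, and \textit{old} otherwise. A code with $c$ crossings then reads
\[
N_1\,o_1\,N_2\,o_2\cdots N_c\,o_c,
\]
where the $o_i$ are the old entries and each $N_i$ is a possibly empty string of new entries.

\begin{proposition}\label{prop:b2}
A nontrivial virtual knot with crossing number $c$ satisfies $2\leq b_2\leq c/2+1$.
\end{proposition}

\begin{proof}
If a diagram with crossings has $\omega_2=1$, then the seed joins the two entries of the first activated crossing. A first Reidemeister move removes this crossing, and $\omega_2$ remains $1$ by Proposition \ref{prop:delete}. By induction the knot is trivial. Hence $b_2\geq2$.

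Take a diagram with $c$ crossings. Consecutive entries belong to different crossings, since otherwise a first move would remove one. We will assign distinct heights to the crossings. Call an entry a \textit{peak} if both cyclic neighbors are lower, and a \textit{valley} if both are higher. Peaks and valleys are equal in number. With one seed at each peak, the crossings can be activated from top to bottom. So it suffices to have at most $c+2$ peaks and valleys in total.

Give $N_1$ increasing heights, and treat $N_2,\dots,N_c$ in order. If the crossing of $o_i$ does not appear in $N_i$, then $o_{i-1}$ and $o_i$ already have distinct heights, and we make $o_{i-1}N_io_i$ monotone. Otherwise, we make the string consisting of the predecessor of $o_{i-1}$, then $o_{i-1}$, then $N_i$, monotone. In both cases, at most one entry of $o_{i-1}N_i$ is a peak or valley. There are at most two more in $N_1$, and possibly one at $o_c$. The total is at most $(c-1)+2+1$.
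\end{proof}

\begin{proposition}\label{prop:b1}
A nontrivial virtual knot with crossing number $c\neq3$ satisfies $b_1\leq c/2$.
\end{proposition}

\begin{proof}
We have $c\geq2$ by Proposition \ref{prop:b2}. Take a diagram with $c$ crossings and a base point. Put $\eta_i=1$ if $o_i$ is an over entry, and $\eta_i=-1$ otherwise. Define $h$ on the circle to be $0$ at the base point, $\eta_i i$ at $o_i$, and strictly monotone between consecutive ones of these $c+1$ points. Since $|h|<i$ before $o_i$, the over entry of each crossing is higher than its under entry. Moreover, no under entry is a local maximum.

As in \cite{BKVV}, use the strands containing maxima as seeds, and make all possible coloring moves. Suppose that some strands remain uncolored, and take the highest point on their closures. It is not a local maximum of $h$, so it is an under entry beyond which $h$ continues to rise. The other understrand and the overstrand at this crossing contain higher points, so they are colored. Then another move is possible, which is a contradiction. Hence $b_1$ is at most the number of maxima of $h$.

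Suppose that $b_1>c/2$. Then all $c+1$ points must be local extrema, so $c$ is odd and the signs $\eta_1,\dots,\eta_c$ alternate. This holds for every base point. Let $w$ be the first entry and let $o_j$ be its partner. Moving the base point past $w$ deletes $\eta_j$ from the list and appends $-\eta_j$. The new list alternates only if $j=1$.

So, reading from any entry, its own crossing is the first to be repeated. It follows that each of the two intervals between the entries of a crossing contains every other crossing exactly once. The pairing is therefore $x_1\cdots x_c\,x_1\cdots x_c$. The two short arcs $x_cx_1$ activate $x_1,\dots,x_c$ in order. Thus $c/2<b_1\leq2$, and $c=3$.
\end{proof}

Next we describe the examples. For $p\geq2$ and $\sigma=\pm1$, a \textit{block} of size $p$ and sign $\sigma$ is the flat word
\[
x_1^{\sigma}\cdots x_p^{\sigma}\,x_1^{-\sigma}\cdots x_p^{-\sigma}.
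\]
We call $x_p^\sigma x_1^{-\sigma}$ its \textit{middle arc}. We use two choices of crossing information on a block:
\begin{align*}
U&:\quad x_1,\dots,x_{p-1},\ x_p,\ -x_1,\dots,-x_{p-1},\ -x_p,\\
V&:\quad x_1,\dots,x_{p-1},\ -x_p,\ -x_1,\dots,-x_{p-1},\ x_p.
\end{align*}
All crossings have sign $\sigma$, except that $x_p$ has sign $-\sigma$ in type $V$.

For $k\geq 2$, $p\geq2$ and $1\leq m\leq k$, let $D_{m,k,p}$ be the cyclic concatenation $B_1\cdots B_k$ of blocks on disjoint sets of crossings, chosen as follows. The block $B_1$ has size $p$ and sign $-1$, and the others have size $2$ and sign $+1$. The first $m$ blocks have type $V$, and the rest have type $U$. The short arcs between blocks are called \textit{junctions}.

For $k\geq3$, let $D'_{k,p}$ be obtained from $D_{k,k,p}$ by interchanging the last entry of $B_{k-1}$ with the first entry of $B_k$. We regard these two blocks as one \textit{merged block}, whose pairing is
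\[
a\,b\,a\,u\,b\,v\,u\,v.
\]
Both $D_{m,k,p}$ and $D'_{k,p}$ have $2k+p-2$ crossings. The device of prescribing $b_1$ by varying the crossings over a fixed shadow also appears in \cite{BCMS}, with different shadows.

\begin{theorem}\label{thm:triples}
Let $m,n,c$ be positive integers. There is a virtual knot $K$ with $b_1(K)=m$, $b_2(K)=n$ and $c(K)=c$ if and only if $(m,n,c)=(2,2,3)$ or
\[
m\leq n,\qquad n\geq2,\qquad c\geq\max\{2m,\,2n-2\}.
\]
In particular, for every $c\geq2$, the largest value of $b_2-b_1$ among virtual knots with crossing number $c$ is $\lfloor c/2\rfloor$.
\end{theorem}

\begin{proof}
Necessity follows from $b_1\leq b_2$ and Propositions \ref{prop:b2} and \ref{prop:b1}. We prove sufficiency in five steps.

\medskip
\textbf{Claim 1}: The shadows of $D_{m,k,p}$ and $D'_{k,p}$ are rigid.

The blocks form a necklace, so a cycle that uses one junction uses all of them. There are at least two blocks, and each begins and ends at different crossings. Such a cycle has at least four crossings. Hence every polygon lies inside one block.

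Inside an ordinary block, short arcs join $x_i$ to $x_{i+1}$, with indices modulo $p$. There are no $1$-gons. A $2$-gon has a side $x_i^\sigma x_{i+1}^\sigma$, so it is not a face. A $3$-gon occurs only for $p=3$, and its sides are $x_1^\sigma x_2^\sigma$, $x_2^{-\sigma}x_3^{-\sigma}$ and $x_3^\sigma x_1^{-\sigma}$. By \eqref{eq:turn}, it turns in opposite ways at $x_2$ and $x_3$.

Number the entries of the merged block from $1$ to $8$. A polygon through $a$ must use the arc $(1,2)$, hence $(3,4)$, and hence $(5,6)$. This would give it four crossings. By symmetry, no polygon passes through $v$. Finally, one entry of $b$ is adjacent only to $a$, and one entry of $u$ is adjacent only to $v$. So the merged block contains no polygon.

\medskip
\textbf{Claim 2}: The knots represented by $D_{m,k,p}$ and $D'_{k,p}$ have $b_1=m$ and $b_1=k$, respectively.

Let $s_i$ be the strand of $D_{m,k,p}$ that leaves $B_i$, and use $s_1,\dots,s_m$ as seeds. In a block of type $U$, all over entries lie on the incoming strand. So the coloring runs from $s_m$ through $B_{m+1},\dots,B_k$, and every $s_i$ becomes colored. The strands $s_i$ contain all over entries, so the coloring extends to the whole diagram. Thus $b_1\leq m$.

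Let $q=2^{p-1}+1$. Let $X$ be the Alexander quandle on $\mathbb{Z}/q$ in which a color $f$ becomes $g+2^{\pm1}(f-g)$ on passing under the color $g$ at a crossing of sign $\pm1$. Give the incoming and outgoing strands of a block of type $V$, size $r$ and sign $\sigma$ arbitrary colors $f$ and $g$. Passing through its $r$ under entries changes $f$ into
\[
f+2^{\sigma(r-1)}(1-2^{-\sigma})(g-f).
\]
This equals $g$ for $(r,\sigma)=(2,1)$. It also equals $g$ for $(r,\sigma)=(p,-1)$, because $2^{p-1}=-1$ in $\mathbb{Z}/q$. So we may color $s_1,\dots,s_m$ arbitrarily and give all strands in the blocks of type $U$ the color of $s_m$. This produces $q^m$ colorings, and $b_1\geq m$ by \eqref{eq:b1}.

The two entries interchanged to form $D'_{k,p}$ are over entries on the same strand. The interchange affects neither coloring moves nor quandle colorings.

\medskip
\textbf{Claim 3}: The knot represented by $D_{m,k,p}$ has $b_2=k+1$.

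By Claim 1 and Theorem \ref{thm:exact}, it suffices to compute $\omega_2$. If the middle arc of a block and either adjacent junction are colored, then its crossings can be activated in increasing or decreasing order. This colors the other junction. So one junction and the $k$ middle arcs are enough.

Conversely, the first crossing activated in a block meets at most one junction. Hence it needs a seed inside that block. The very first crossing to be activated needs two seeds, and neither lies inside another block. So at least $k+1$ seeds are required.

\medskip
\textbf{Claim 4}: The knot represented by $D'_{k,p}$ has $b_2=k$.

Use as seeds the arcs $(2,3)$ and $(5,6)$ of the merged block and the middle arcs of $B_1,\dots,B_{k-2}$. Activate $b$, then $a$, then the blocks $B_{k-2},\dots,B_1$. The junction after entry $8$ is now colored, so we can activate $v$ and then $u$. Thus $k=b_1\leq b_2\leq k$.

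By Claim 1 and Theorem \ref{thm:exact}, the knots above have crossing number $2k+p-2$, which can be any integer at least $2k$. This realizes all the required triples with $n\geq3$.

\medskip
\textbf{Claim 5}: The triples $(2,2,c)$ with $c\geq3$ and $(1,2,c)$ with $c\geq2$ occur.

The crossing number and first bridge number of a classical knot do not change when it is regarded as a virtual knot. This is due to Manturov and Chernov; see \cite{BR}. So the classical twist knot with $c$ crossings realizes $(2,2,c)$. The virtual trefoil is nontrivial \cite{Kau}, and it realizes $(1,2,2)$ by Propositions \ref{prop:b2} and \ref{prop:b1}.

For $c=p+1\geq3$, take the code
\[
\{x_1,\dots,x_p,\ y,\ -x_p,\dots,-x_1,\ -y\}
\]
with all crossings positive. Shadows of this form were studied by Turaev \cite{Tur}. The code has one overbridge, and one seed at each entry of $y$ activates $y,x_p,\dots,x_1$. It remains to check that the shadow is rigid. There are no $1$-gons, and every $2$-gon has a side $x_i^+x_{i+1}^+$. There are $3$-gons only for $p=2$, and their sides are
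\[
x_1^+x_2^+,\ \ y^+x_2^-,\ \ x_1^-y^-\qquad\text{and}\qquad x_2^+y^+,\ \ x_2^-x_1^-,\ \ y^-x_1^+.
\]
By \eqref{eq:turn}, the first has opposite turns at $x_2$ and $y$, and the second has opposite turns at $y$ and $x_1$. So the knot has crossing number $c$, and it realizes $(1,2,c)$.
\end{proof}

\section{Random codes: the typical difference between $b_1$ and $b_2$}\label{sec:random}
\subsection{The difference for a random code}
A \textit{random code} with $c$ crossings is obtained by pairing $2c$ numbered positions on a circle uniformly at random. For each pair, two independent fair coins decide which entry has exponent $+$ and which entry is over. There are $G_c=4^c(2c-1)!!$ equally likely outcomes. An event holds \textit{with high probability} if its probability tends to $1$ as $c\to\infty$.

Let $s$ be the number of polygons. For a set $T$ of crossings, let $a(T)$ be the number of short arcs with both ends at crossings of $T$. Put $\delta=56^{-6}$. The next estimate is a first moment count of the kind used for random regular graphs \cite{Bol}.

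\begin{proposition}\label{prop:sparse}
The expectation of $s$ is bounded independently of $c$. With high probability,
\begin{equation}\label{eq:sparse}
a(T)\leq\tfrac76|T|\quad\text{whenever }|T|\leq\delta c.
\end{equation}
\end{proposition}

\begin{proof}
A given set of $2t$ positions is paired within itself with probability
\[
\prod_{i=0}^{t-1}\frac{2t-1-2i}{2c-1-2i}\leq (t/c)^t.
\]
There are $O(c^j)$ choices for the sides of a $j$-gon, which proves the first statement.

If $|T|=t<c$, then the entries of $T$ form $2t-a(T)$ maximal runs of consecutive positions. A set violating \eqref{eq:sparse} has fewer than $5t/6$ runs. By choosing the starting points and lengths of the runs, we see that the expected number of such sets of size $t$ is at most
\[
\Big(\frac tc\Big)^t\sum_{1\leq r\leq 5t/6}\binom{2c}{r}\binom{2t-1}{r-1}
\leq\Big(\frac tc\Big)^t\Big(\frac{7c}{t}\Big)^{5t/6}4^t
\leq\Big(28\,(t/c)^{1/6}\Big)^t.
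\]
For $t\leq\delta c$ this is at most $2^{-t}$, and for fixed $t$ it tends to $0$. So the sum over $1\leq t\leq\delta c$ tends to $0$.
\end{proof}

\begin{proposition}\label{prop:random}
There is a constant $\varepsilon>0$ such that, with high probability, the knot $K$ represented by a random code $D$ satisfies $b_2(K)-b_1(K)\geq\varepsilon c$.
\end{proposition}

\begin{proof}
Put $L=\lceil12/\delta\rceil$ and $\varepsilon=2^{-L}\delta/(28(L+1))$. The expected number of crossings whose entries are at cyclic distance at most $L$ is bounded. By Markov's inequality and Proposition \ref{prop:sparse}, with high probability there are at most $\sqrt c$ such crossings, $s\leq\sqrt c$, and \eqref{eq:sparse} holds. Fix a pairing with these properties, with $c$ large. Fix also an optimal set of $\omega=\omega_2(D)$ seeds and an activation order. These choices do not depend on the coins.

\medskip
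\textbf{Claim 1}: $\omega\geq\delta c/3$.

Let $T$ consist of the first $t=\lfloor\delta c\rfloor$ activated crossings. At each of their $2t$ entries, select a short arc that was colored before the activation. A seed is selected at most twice. Any other selected arc comes from an earlier crossing, so it is counted by $a(T)$ and is selected only once. Thus $2t\leq2\omega+7t/6$, and $\omega\geq5t/12\geq\delta c/3$.

\medskip
\textbf{Claim 2}: $b_2(K)\geq\omega-24\sqrt c$.

Reduce the shadow to a minimal diagram by monotone moves. Let $T$ be the set of crossings involved in the moves made so far, including deleted crossings. We always compute $a(T)$ in the original code, and we show by induction that
\begin{equation}\label{eq:dense}
a(T)\geq\tfrac43|T|-s.
\end{equation}
Note that the moves so far have only permuted or deleted entries of $T$ within their maximal runs.

Suppose that the next move uses a polygon $P$, and let $N$ be its set of crossings outside $T$. We may assume that $N\neq\emptyset$. The sides of $P$ have $2|N|$ ends at entries of $N$. For each such end, consider the original short arc leaving that entry in the same direction. Either this arc leads to an entry of $T$, or it is an unchanged side of $P$ with both ends in $N$. If there are $r$ sides of the latter kind, then
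\[
a(T\cup N)-a(T)\geq2|N|-r.
\]
If these $r$ sides are not all of $P$, they form a forest on $N$. Then $r\leq|N|-1$, and the increase is at least $|N|+1\geq\frac43|N|$. Otherwise $P$ is a polygon of the original code, and the increase is at least $|N|\geq\frac43|N|-1$. The second case occurs at most once for each original polygon, which proves \eqref{eq:dense}.

As long as $|T|\leq\delta c$, the inequalities \eqref{eq:sparse} and \eqref{eq:dense} give $|T|\leq6s$. Each move adds at most three crossings to $T$, and $6s+3\leq\delta c$. So $|T|\leq6s$ throughout, and at most $6\sqrt c$ crossings are deleted. The claim follows from Propositions \ref{prop:delete} and \ref{prop:third} and Theorem \ref{thm:exact}.

\medskip
\textbf{Claim 3}: With high probability, $b_1(K)\leq\omega-2\varepsilon c$.

The seeds cut the code into $\omega$ nonempty intervals of entries. At most $2c/L\leq\delta c/6$ of them have more than $L$ entries. By Claim 1, at least $\delta c/6-\sqrt c\geq\delta c/7$ intervals have at most $L$ entries and contain no crossing twice. Each shares a crossing with at most $L$ others. So we can choose at least $\delta c/(7(L+1))$ of them with pairwise disjoint sets of crossings.

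Each chosen interval consists entirely of over entries with probability at least $2^{-L}$, and these events are independent. The expected number that occur is at least $4\varepsilon c$. By Chebyshev's inequality, at least $2\varepsilon c$ occur with probability at least $1-1/(\varepsilon c)$. The number of strands containing seeds equals the number of intervals containing an under entry, which is then at most $\omega-2\varepsilon c$. Now apply \eqref{eq:compare} and \eqref{eq:b1}.

\medskip
Claims 2 and 3 give $b_2(K)-b_1(K)\geq2\varepsilon c-24\sqrt c\geq\varepsilon c$.
\end{proof}

\subsection{From codes to knot types}
Different codes can represent the same knot, so we must check that knot types are plentiful. Recall that the \textit{Carter surface} of a diagram is obtained by thickening its shadow to a ribbon graph and capping the boundary circles with disks. It has the least genus among closed oriented surfaces carrying the diagram. We use Kuperberg's theorem \cite{Kup}: a representative of a virtual knot in a thickened surface of least genus is unique up to isotopy and orientation-preserving homeomorphism of the surface.

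\begin{proposition}\label{prop:distinct}
If two codes with rigid shadows represent the same nontrivial virtual knot, then they agree up to cyclic rotation and renaming of crossings.
\end{proposition}

\begin{proof}
A monotone move can be performed on the Carter surface, so it does not increase the genus of that surface. By Theorem \ref{thm:mono}, both codes therefore realize the least genus of the knot. By Kuperberg's theorem, we may assume that they have the same Carter surface $\Sigma$ and are isotopic in $\Sigma\times[0,1]$. We show how to recover either code from the isotopy class.

By rigidity, every complementary disk of the shadow has at least four corners. (A disk with at most three corners and a repeated crossing would give a $1$-gon.) So the dual square complex is nonpositively curved, and the lifts of the shadow are the hyperplanes of its $\mathrm{CAT}(0)$ universal cover. By the standard properties of hyperplanes \cite{Sag}, the lifts are embedded lines, any two meet at most once, and no three cross pairwise.

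Let $\ell$ be a lift and let $\gamma\in\pi_1(\Sigma)$ generate its stabilizer. Two distinct lifts invariant under $\gamma$ cannot meet, since they would then meet infinitely often. As the shadow has a crossing, $\Sigma$ is not a torus, and so it is hyperbolic. Also, $\gamma$ is not a proper power $\beta^j$. Otherwise the image of $\ell$ in the annular cover associated with $\beta$ would have a double point, giving two such lifts that meet. Hence distinct lifts have disjoint pairs of endpoints on the circle at infinity.

Two lifts cross exactly when their endpoints are linked. The lifts crossing $\ell$ are pairwise disjoint, so their endpoints determine their order along $\ell$, as well as the directions in which they cross. Modulo $\gamma$, these lifts are the entries of the code, and the partner of $g\ell$ is $g^{-1}\ell$. Thus the endpoints determine the shadow.

A lifted isotopy moves points a bounded distance. It therefore preserves endpoints, and it keeps the crossings between two given lifts in a compact set. So it also preserves the sum of the signs of those crossings. For two lifts that cross, this sum is the sign of their only crossing. Hence the signs are determined too.
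\end{proof}

\begin{theorem}\label{thm:generic}
There is a constant $\varepsilon>0$ such that
\[
\lim_{c\to\infty}\frac{\#\{K: c(K)=c,\ \ b_2(K)-b_1(K)\geq\varepsilon c\}}{\#\{K:c(K)=c\}}=1,
\]
where $K$ ranges over virtual knot types.
\end{theorem}

\begin{proof}
Take $\varepsilon$ from Proposition \ref{prop:random}. The theorem follows from two claims.

\medskip
\textbf{Claim 1}: For some $\kappa>0$ and all large $c$, at least $\kappa G_c/(2c)$ knots have crossing number $c$.

Let $Z$ be the number of $1$-gons in a random code. For fixed $j$, there are $(1+o(1))(2c)^j/j!$ sets of $j$ short arcs without common endpoints, and each consists of $1$-gons with probability $(1+o(1))(2c)^{-j}$. The Bonferroni inequalities give
\[
\Pr(Z=0)\geq1-1+\tfrac12-\tfrac16-o(1)=\tfrac13-o(1).
\]
By Proposition \ref{prop:sparse}, there is a constant $s_0$ with $\Pr(s>s_0)\leq1/12$. Two distinct polygons with a common crossing would give a set with $|T|\leq5$ and $a(T)\geq|T|+1$, contrary to \eqref{eq:sparse}. So, with probability at least $1/5$, the pairing has no $1$-gons and has at most $s_0$ polygons, no two of which share a crossing.

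For such a pairing, \eqref{eq:turn} shows that the turns at all corners are decided by independent fair coins. Each polygon then fails to be a face with probability at least $1/2$, independently of the others. So the shadow is rigid with probability at least $\kappa=2^{-s_0}/5$. These codes represent knots with crossing number $c$ by Theorem \ref{thm:exact}. At most $2c$ of them represent the same knot by Proposition \ref{prop:distinct}.

\medskip
\textbf{Claim 2}: Only $o(G_c/c)$ knots with crossing number $c$ have $b_2-b_1<\varepsilon c$.

Choose a code with $c$ crossings for each such knot. If its pairing has no rotational symmetry, then its rotations are $2c$ distinct outcomes representing that knot. By Proposition \ref{prop:random}, this case accounts for $o(G_c)/(2c)$ knots.

A nontrivial rotation has at most $c$ orbits on the positions. In an invariant pairing, each orbit is either paired antipodally with itself or paired with another orbit. In the latter case, the partner of one position determines the pairing on both orbits. Hence at most $2c\cdot2^c(2c)^{c/2}$ pairings have a rotational symmetry. Since $(2c-1)!!\geq c!$, they account for $o(G_c/c)$ codes.
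\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have shown that $b_2$ can be computed from any diagram with minimal shadow. This gave all triples $(b_1,b_2,c)$, and it showed that a typical virtual knot has a gap of the largest possible order. The constant $\varepsilon$ in our proof is very small. It would be interesting to know whether $b_1/c$ and $b_2/c$ concentrate near constants for random virtual knots, and to find those constants.

Theorem \ref{thm:exact} also supplies exact values of $b_2$ for every diagram over the minimal flat diagrams tabulated in \cite{Chen}. These could serve as labels for experiments like those in \cite{PVN}. The theorem gives no useful lower bound when the underlying flat knot is trivial, and computing $b_2$ in that case will require other methods.

\begin{thebibliography}{99}
\bibitem{BCMS} Y. Belousov, V. Chernov, A. Malyutin, and R. Sadykov. Arc crossing numbers and virtual bridge index. arXiv:2612.27423, 2026.
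\bibitem{BKVV} R. Blair, A. Kjuchukova, R. Velazquez, and P. Villanueva. Wirtinger systems of generators of knot groups. \textit{Communications in Analysis and Geometry}, 28(2):243--262, 2020.
\bibitem{BR} H. U. Boden and W. Rushworth. Minimal crossing number implies minimal supporting genus. \textit{Bulletin of the London Mathematical Society}, 53(4):1174--1184, 2021.
\bibitem{Bol} B. Bollob\'as. The isoperimetric number of random regular graphs. \textit{European Journal of Combinatorics}, 9(3):241--244, 1988.
\bibitem{Cahn} P. Cahn. A generalization of Turaev's virtual string cobracket and self-intersections of virtual strings. \textit{Communications in Contemporary Mathematics}, 19, 2017. arXiv:1107.4718.
\bibitem{CP} N. Chantis and P. Pongtanapaisan. Bridge numbers of virtual graphs and handlebody-links. arXiv:2609.06860, 2026.
\bibitem{Chen} J. Chen. FlatKnotInfo: the first 1.24 million flat knots. arXiv:2410.00216, 2024.
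\bibitem{Fre} D. Freund. Complexity of virtual multistrings. arXiv:1709.01340, 2017.
\bibitem{HS} J. Hass and P. Scott. Shortening curves on surfaces. \textit{Topology}, 33(1):25--43, 1994.
\bibitem{Kad} T. Kadokami. Detecting non-triviality of virtual links. \textit{Journal of Knot Theory and Its Ramifications}, 12(6):781--803, 2003.
\bibitem{Kau} L. H. Kauffman. Virtual knot theory. \textit{European Journal of Combinatorics}, 20(7):663--691, 1999.
\bibitem{KPW} T. Khandhawit, P. Pongtanapaisan, and B. Wang. Biquandles, quivers and virtual bridge indices. arXiv:2504.10396, 2025.
\bibitem{Kup} G. Kuperberg. What is a virtual link? \textit{Algebraic \& Geometric Topology}, 3:587--591, 2003.
\bibitem{NS} Y. Nakanishi and S. Satoh. Two definitions of the bridge index of a welded knot. \textit{Topology and its Applications}, 196:846--851, 2015.
\bibitem{Pon} P. Pongtanapaisan. Wirtinger numbers for virtual links. \textit{Journal of Knot Theory and Its Ramifications}, 28(14):1950086, 2019.
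\bibitem{PVN} P. Pongtanapaisan, H. Vo, and T. Nguyen. Learning bridge numbers of knots. arXiv:2405.05272, 2024.
\bibitem{Sag} M. Sageev. Ends of group pairs and non-positively curved cube complexes. \textit{Proceedings of the London Mathematical Society}, 71(3):585--617, 1995.
\bibitem{Tur} V. Turaev. Virtual strings. \textit{Annales de l'Institut Fourier}, 54(7):2455--2525, 2004.
\end{thebibliography}
\end{document}
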